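# Almost all E-pattern languages over three or more letters have a telltale

Claude

*Autonomous unpublished manuscript*

## Abstract

Reidenbach (2008) proved that the terminal-free E-pattern languages over a finite alphabet with at least three letters are inferrable from positive data. He also proved that, for three and four letters, this fails once terminals are admitted. We show that the positive result nevertheless extends to almost all patterns with terminals.

Fix a finite alphabet with at least three letters. The first main part introduces a decidable set of patterns, called traceable, whose languages have computable telltales with respect to the class of *all* E-pattern languages. Every terminal-free E-pattern language has a traceable generator. A single strategy identifies all traceable languages and never converges to a wrong pattern on a text for any E-pattern language. The second main part shows that, for some κ > 0, all but a fraction O(n^(−κ)) of the patterns of length n, counted up to renaming of variables, are traceable. Only a fraction O((log n)/n) is terminal-free.

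## 1 Introduction

A pattern is a string of variables and terminal letters. Its E-pattern language consists of the words obtained by replacing each variable, uniformly at all its occurrences, by a possibly empty word. Over {a, b, c}, for instance, the pattern x₁ a x₂x₂ b x₁ generates ab and caababbc, but not abc. Pattern languages go back to Angluin [1], and the erasing variant to Shinohara [15].

In Gold's model [6], a learner reads an enumeration of a language and has to converge to a description of it. By Angluin [2], success depends on *telltales*: finite subsets of a language that are contained in no proper sublanguage from the class at hand. Positive results are known for patterns without repeated variables [15], for patterns whose variables all occur equally often [9], for boundedly many variables [17], and for unary and infinite alphabets [9]. Over two letters, even the terminal-free E-pattern languages are not inferrable [13].

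The closest earlier work is by Reidenbach [14]. His Theorem 17 says that the terminal-free E-pattern languages are inferrable over every finite alphabet with at least three letters. His Theorem 28 says that the full class is not inferrable over three or four letters. Both proofs concern patterns that omit at least two letters, where inclusion can be analysed by morphisms. For unrestricted patterns, inclusion is undecidable and need not be induced by a morphism (Freydenberger, Reidenbach [4]). Later studies treat bounded variable frequency (Gao [5]) and relational variants (Mousawi, Zilles [11]).

The present paper asks which of Reidenbach's two results describes the typical pattern. For every finite alphabet with at least three letters, it is the positive one. In Section 4 we extend his Theorem 17 to *traceable* patterns, which may contain all letters. Their telltales are valid against arbitrary E-pattern languages, so the learner needs no promise about the target in order to avoid overgeneralisation. In Section 5 we prove that almost all patterns are traceable.

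We take from [14] the idea of labelling one variable at a time with an extra letter. We decode substrings abʲa by a pigeonhole argument, following Jiang et al. [8] and Ohlebusch, Ukkonen [12]. The additional tools, developed in Section 3, are a decoding that tolerates misplaced terminals and a lemma that recovers their positions afterwards.

## 2 Definitions and preliminary results

Throughout, Σ is a finite alphabet with q := |Σ| ≥ 3, and X = {x₁, x₂, …} is the set of variables. A *pattern* is a nonempty string over Σ ∪ X. For a string α, we write var(α) for its set of variables and |α|_s for the number of occurrences of s. The string del_Γ(α) results from deleting all letters in Γ ⊆ Σ. We put tf(α) := del_Σ(α). The *terminal word* tw(α) results from deleting all variables, and α[z → δ] from replacing each z by δ.

All morphisms fix the terminals. A *substitution* is a morphism into Σ*. The language L(α) is the set of images of α under substitutions, and ePAT_Σ is the class of all such languages. Clearly L(φ(α)) ⊆ L(α) for every morphism φ. A pattern is *succinct* if no shorter pattern has the same language.

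An *endomorphism* of a string γ is a morphism φ with φ(γ) = γ, considered on var(γ) only. Its images of variables contain no terminals. By comparison of lengths, it is the identity unless it erases a variable. The endomorphisms of γ form a finite monoid, so each has an idempotent power. We call γ *rigid* if the identity is its only endomorphism.

**Theorem 1 (Reidenbach [14, Corollary 9])** *A terminal-free pattern is succinct if and only if it is rigid.*

A *text* for L is an infinite sequence of words whose range is L. A *strategy* is a computable function that maps finite sequences of words to patterns or to the symbol "?". It *identifies* L if, on every text for L, it converges to a pattern generating L.

Adapting a notion of Blum, Blum [3], we call a strategy *reliable* if, on every text for every L ∈ ePAT_Σ, any pattern to which it converges generates L. A class is *reliably inferrable* if one reliable strategy identifies all its members. Such a class is in particular inferrable from positive data.

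A *telltale* for L is a finite set T ⊆ L such that no L′ ∈ ePAT_Σ satisfies T ⊆ L′ ⊊ L. From now on, telltales always refer to the full class.

We use the following standard estimates [10, Chapters 4 and 5].

- *Chernoff bounds.* If Y is binomial with mean μ, then Pr(Y ≤ μ/2) ≤ e^(−μ/8), and Pr(Y ≥ R) ≤ 2^(−R) for R ≥ 6μ.
- *Poisson approximation.* Let m balls be thrown independently and uniformly into k bins. Any event concerning the loads has at most e√m times the probability that it has for independent Poisson loads of mean m/k.

## 3 Preparatory technical considerations

We call a variable x of a terminal-free string *tied* if all its occurrences are immediately followed by the same variable, or all are immediately preceded by the same variable. This neighbour necessarily differs from x. Our first lemma is a form of the known structure of fixed points of morphisms (cf. Head [7] and [14, Lemma 4]).

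**Lemma 2** *Let ψ be an idempotent endomorphism of a terminal-free string η, and let x ∈ var(η) satisfy ψ(x) ≠ ε. Then x occurs exactly once in ψ(x) and in the image of no other variable. If ψ(x) ≠ x, then x is tied. In particular, a terminal-free string without tied variables is rigid.*

**PROOF.** Write x → y if y occurs in ψ(x). Suppose y → y. Then the copies of ψ(y) account for all occurrences of y in ψ(η) = η. Hence y occurs once in ψ(y) and in no other image, and y is tied if |ψ(y)| ≥ 2.

By idempotence, → is transitive, and every non-erased variable points to a non-erased variable. Starting from x, we therefore reach a y with x → y → y. By the first paragraph, y = x.

Finally, an endomorphism other than the identity erases a variable. So does its idempotent power, which must then have an image of length at least 2. □

For the rest of this section we fix distinct letters a, b and write α° := del_{a,b}(α). A *marker* is a word abʲa with j ≥ 1. A *code of order M* for a finite set of variables is a substitution that maps each of them to a concatenation of M markers, with no marker used twice. An *edit* inserts or deletes a substring from a* ∪ b*.

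**Lemma 3** *Let γ, δ be strings in which a and b do not occur. Let G be a code for var(δ) of order greater than 3d + |γ|, and let τ be a substitution. Suppose that d edits lead from G(δ) = v₀ through v₁, v₂, … to v_d = τ(γ). Then there are a morphism φ with φ(γ) = δ and, for each x ∈ var(δ), a marker m_x of G(x), such that*

*(i) |φ(y)|_c = |τ(y)|_c for all y ∈ var(γ) and c ∈ Σ ∖ {a, b},*

*(ii) x occurs in φ(y) as often as m_x occurs in τ(y), and*

*(iii) m_x occurs exactly |δ|_x times in every vᵢ.*

**PROOF.** Two occurrences of markers share at most one letter. So any boundary between adjacent letters is crossed by at most one of them.

An edit passes between words uv and upv with p ∈ a* ∪ b*. No marker is a substring of p. Hence an occurrence in either word that lies neither inside u nor inside v crosses one of the boundaries u|v, u|p, p|v. Call its marker *spoilt*. Also call a marker spoilt if one of its occurrences in τ(γ) crosses a boundary between the images of consecutive symbols of γ. At most 3d + |γ| markers are spoilt, so each G(x) has an unspoilt marker m_x.

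For a word v, define D(v) by scanning v from left to right, writing x for each occurrence of m_x and copying each letter outside {a, b}. Then D(v₀) = δ, and none of the edits changes the value of D. This gives (iii). Put φ(y) := D(τ(y)), so that (i) and (ii) hold. No m_x crosses a boundary between images, and therefore φ(γ) = D(τ(γ)) = δ. □

Lemma 3 loses the positions of the terminals a and b. The next lemma restores them.

**Lemma 4** *Let α, β be patterns with tw(α) = tw(β) and α° = β° =: γ. If γ is rigid and L(β) ⊆ L(α), then α = β.*

**PROOF.** Write γ = s₁ ⋯ s_l with symbols s_j, and

α = u₀ s₁ u₁ ⋯ s_l u_l,  β = u′₀ s₁ u′₁ ⋯ s_l u′_l,

where u_j, u′_j ∈ {a, b}*. Let t := |α| − l = |β| − l. It suffices to show |uᵢ|_a ≤ |u′ᵢ|_a for all i. Equality then follows by summation, and the same holds for b by symmetry. So the terminals occupy the same positions in α and β, and tw(α) = tw(β) gives α = β.

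Fix i. Choose a code G for var(γ) of order greater than 6t + 7l, a bound g on the lengths of its images, and an integer h > 2t + g. Obtain σ from G as follows:

- if sᵢ exists and is a variable, append bʰ to its image;
- if sᵢ₊₁ exists and is a variable, prepend bʰ to its image.

By the inclusion, w := σ(β) equals τ(α) for some substitution τ. At most t + 2l edits lead from G(γ) to w, and t more lead to τ(γ). Lemma 3 yields an endomorphism of γ, which is the identity.

We compare the two factorisations of w given by σ and τ. By (i), each terminal s_j occupies the same position in both. By (iii), m_y occurs in w only inside the copies of G(y). By (ii), it occurs once in τ(y). Hence, if s_j = y, the σ-image and the τ-image of s_j contain the same occurrence of m_y. In particular, the offset between these images is the same at every occurrence of y.

*Claim.* If x := sᵢ is a variable, then its τ-image does not end before the corresponding copy of G(x) ends.

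*Proof (Claim).* Suppose that it does, and consider any j with s_j = x. Then u_j ends at least h − t > t + g letters before the end of the σ-image of s_j. Thus s_{j+1} exists and is a variable y, and the τ-image of y starts more than t + g letters before its σ-image.

This lead is the same at every occurrence of y in γ. At an occurrence that begins γ or follows a terminal, the lead is at most t. At an occurrence that follows a variable x′ ≠ x, it is at most t + g, because σ(x′) ends with G(x′) and the τ-image of x′ meets this copy of G(x′). Consequently, every occurrence of y is preceded by x, and y ≠ x.

The morphism that erases x and maps each such y to xy therefore fixes γ. This contradicts rigidity. □ (Claim)

The mirror image of the claim holds for sᵢ₊₁. Hence uᵢ lies within the part of w formed by u′ᵢ and the adjacent copies of bʰ, if any. Thus |uᵢ|_a ≤ |u′ᵢ|_a. □

## 4 Inductive inference of traceable E-pattern languages

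We now consider variables which cannot lose a letter placed in their middle.

**Definition 5** *Let γ be a string, z ∈ var(γ) and z′ ∈ X ∖ var(γ). A letter c* traces *z in γ if c occurs in φ(z) for every morphism φ with φ(γ) = γ[z → z c z′].*

*A pattern α is* traceable *if there are distinct a, b ∈ Σ such that every variable of α is traced in del_{a,b}(α) by some letter outside {a, b}. The class of languages of traceable patterns is denoted by ePAT_{tr,Σ}.*

Traceability is decidable, since only finitely many morphisms have to be inspected. The letters a, b and the tracing letters may all occur in α. Our first main result reads as follows.

**Theorem 6** *Let Σ be a finite alphabet, |Σ| ≥ 3. From a traceable pattern α one can compute a telltale for L(α) with respect to ePAT_Σ. It consists of |var(α)| + 1 words of length O(|α|⁴). Moreover, ePAT_{tr,Σ} is reliably inferrable, by a strategy that never conjectures a proper superset of its target in ePAT_Σ.*

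We prove Theorem 6 in Section 4.1. First we derive a convenient sufficient condition.

Suppose φ(γ) = γ[z → z c z′]. By counting, the images of the variables contain no terminal other than c. Obtain φ₁ by deleting c and z′ from these images. Obtain φ₂ by deleting c and z and then renaming z′ as z. Both are endomorphisms of del_{c}(γ), and hence of tf(γ).

**Lemma 7** *If φ₁ and φ₂ are the identity, then c occurs in φ(z).*

**PROOF.** Each of z and z′ occurs once in φ(z) and in no other image. So the image of the first z of γ contains the first z and the first z′ of γ[z → z c z′]. It therefore contains the c between them. □

**Corollary 8** *A pattern α is traceable if del_Γ(α) is rigid for some set Γ of three letters. This holds whenever tf(α) is rigid. In particular, ePAT_{tr,Σ} contains all terminal-free E-pattern languages.*

**PROOF.** For Γ = {a, b, c}, apply Lemma 7 to γ = del_{a,b}(α). Every endomorphism of del_Γ(α) is one of tf(α), which gives the second statement. The third follows from Theorem 1. □

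Thus Theorem 6 contains [14, Theorem 17]. It also shows that the existence of a telltale survives arbitrary insertions of terminals into a succinct terminal-free pattern.

**Example 9** If xx is a substring of tf(α) for every x ∈ var(α), then no variable is tied, and α is traceable by Lemma 2. This applies to x₁ a x₁ b x₂ c x₂ x₃ b x₃ a, which uses every letter of {a, b, c}. It also applies to β x₁² ⋯ x_k² for every pattern β with variables x₁, …, x_k.

### 4.1 Proof of Theorem 6

Let α be traceable, with letters a, b and tracing letters c_z. Put γ := α° and t := |α| − |γ|. Let z′ be a new variable, and let G be a code of order 6t + |γ| + 1 for var(α) ∪ {z′}. Define

w_z := G(α[z → z c_z z′]),  T_α := {tw(α)} ∪ {w_z | z ∈ var(α)}.

Clearly T_α ⊆ L(α). If G uses the shortest markers available, these have length O(|α|²), and so |w_z| = O(|α|⁴).

**Lemma 10** *Let β be any pattern with T_α ⊆ L(β) ⊆ L(α). Then α results from β by erasing some variables and renaming the others injectively. In particular, L(β) = L(α).*

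**PROOF.** The terminal word of a pattern is the unique shortest word of its language. Hence tw(β) = tw(α), and |β| − |β°| = t.

*Claim 1.* There is a morphism φ with φ(γ) = β° whose images of variables are terminal-free.

*Proof (Claim 1).* Let G′ be a code for var(β) of order greater than 6t + |γ|. By the inclusion, G′(β) = τ(α) for some τ. Thus t insertions and t deletions lead from G′(β°) to τ(γ), and Lemma 3 provides φ. Its images are terminal-free because tw(γ) = tw(β°). □ (Claim 1)

*Claim 2.* For each z ∈ var(α), some variable z* occurs exactly once in φ(z) and in the image of no other variable of γ.

*Proof (Claim 2).* Write c := c_z, and choose a substitution θ with θ(β) = w_z. Then t insertions lead from G(γ[z → z c z′]) to w_z, and t deletions lead on to θ(β°) = θ(φ(γ)).

Apply Lemma 3 to the substitution θ ∘ φ. It yields a morphism ψ with ψ(γ) = γ[z → z c z′]. Since c traces z, it occurs in ψ(z), and by (i) it occurs in θ(φ(z)). Choose z* in φ(z) such that θ(z*) contains c. Then

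∑_x |γ|_x · |φ(x)|_{z*} = |β|_{z*} ≤ |w_z|_c − |tw(β)|_c = |γ|_z.

The term x = z already contributes at least |γ|_z, which proves the claim. □ (Claim 2)

The variables z* are pairwise distinct. Let π map each z* to z and erase all other variables of β. Then π(β)° = π(φ(γ)) = γ and tw(π(β)) = tw(α). Moreover, L(π(β)) ⊆ L(β) ⊆ L(α).

The string γ is rigid. Otherwise some endomorphism would erase a variable z, and following it by z ↦ z c_z z′ would contradict Definition 5. Lemma 4 now gives π(β) = α. □

So T_α is a telltale. To obtain the strategy, fix an effective list of the traceable patterns. After reading n words forming the set W, output the first α among the first n patterns with T_α ⊆ W ⊆ L(α). If there is none, output "?". This is Angluin's method [2].

Consider a text for any L ∈ ePAT_Σ. Every output α satisfies T_α ⊆ L, so L(α) is not a proper superset of L. If α is traceable and L(α) ≠ L, then Lemma 10 gives T_α ⊈ L or L ⊈ L(α). Such an α is rejected from some point on, which proves reliability. If L ∈ ePAT_{tr,Σ}, its first generator in the list eventually passes the test forever, while all earlier patterns fail it. This proves Theorem 6.

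### 4.2 Some remarks on reliability

A reliable strategy can only identify languages that have a telltale with respect to ePAT_Σ. Indeed, by Blum, Blum [3], some finite sequence of words from an identified language L locks the strategy on a correct pattern under all continuations within L. Reliability forbids these words to lie in a proper E-pattern sublanguage of L.

Reliability also matters for the meaning of the next section. Suppose the learner were promised that the length of the target pattern is bounded by a fixed computable function of its number of terminals. Then only finitely many languages would fit the first example, and inference would be easy, although such a promise can cover most patterns. Theorem 6 needs no bound on the competing patterns.

## 5 The proportion of traceable patterns

We now show that Definition 5 covers nearly every pattern.

**Theorem 11** *Let Σ be a finite alphabet, |Σ| ≥ 3. There is a κ > 0 such that the traceable patterns form a fraction 1 − O(n^(−κ)) of*

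*(a) the patterns of length n, counted up to renaming of variables, and*

*(b) the strings in (Σ ∪ {x₁, …, x_k})ⁿ, uniformly for k ≤ n/ln n.*

Section 5.1 contains the proof. The result carries over from patterns to languages.

**Corollary 12** *Let Σ be a finite alphabet, |Σ| ≥ 3. Among the languages generated by patterns of length n, a fraction 1 − O(n^(−κ)) has a telltale with respect to ePAT_Σ and is identified by the reliable strategy of Theorem 6.*

**PROOF.** There are at most as many languages as renaming classes. By Lemma 10, distinct traceable classes of length n generate distinct languages. □

### 5.1 Proof of Theorem 11

Let r be defined by r eʳ = n, so that r = ln n − ln ln n + o(1). Throughout, n is sufficiently large. We first draw α uniformly from (Σ ∪ {x₁, …, x_k})ⁿ and put

N := k + q,  ρ := n/N,  η := tf(α).

**Lemma 13** *If ρ ≥ 1.05 ln n, then α is traceable with probability 1 − O(n^(−0.03)).*

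**PROOF.** By Lemma 2 and Corollary 8, it suffices to exclude tied variables in η. If k < 100, then xx occurs in α for every variable x, except with probability e^(−Ω(n)). Example 9 then applies.

Let k ≥ 100 and p := 1/N. Fix x, and condition on the positions of x and of the terminals. If x occurs j ≥ 1 times, the probability that it is always followed in η by the same variable is at most (k − 1)^(1−j). Since C(n, j) ≤ n·C(n − 1, j − 1), we have

∑_{j≥1} C(n, j) pʲ (1 − p)^(n−j) (k − 1)^(1−j) ≤ ρ (1 − p + p/(k − 1))^(n−1) ≤ ρ exp(−(98/99)(ρ − 1)).

Summing over the k variables and the two sides, and using kρ ≤ n, gives the bound. □

Part (a) requires ρ to be close to r. In that range η may have variables that occur only once, and then Corollary 8 need not apply. We call these variables *free* and the other variables of η *repeated*. Fix distinct letters a, b, c.

**Lemma 14** *There is a κ > 0 such that, for r − 1 ≤ ρ ≤ 1.05 ln n, the following hold with probability 1 − O(n^(−κ)).*

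*(P1) α has at most ln² n occurrences of terminals and at most 20r free variables. Some substring of α contains five c's and no free variable.*

*(P2) No substring of α of length at most 2√n contains two c's or four occurrences of one variable.*

*(P3) In η, no substring of length 3 has two disjoint occurrences, and no repeated variable is tied.*

*(P4) In η, every position adjacent to a free variable holds a repeated variable. No other occurrence of that variable is within distance √n of a free variable.*

*(P5) Let I be a union of at most 21r intervals of positions of η with √n ≤ |I| ≤ 0.9|η|. Then more than 20r variables occur exactly once in I.*

**PROOF.** We have k, N = Θ(n/log n) and e^(−ρ) ≤ e·r/n. The notation Õ hides powers of log n.

*ad (P1).* By the Chernoff bounds, except with probability n^(−Ω(1)), there are at most ln² n terminals and m := |α|_c ≥ ρ/2. Let s be the number of free variables and j := ⌊20r⌋. Then

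Pr(s ≥ j) ≤ C(n, j)(1 − j/N)^(n−j) ≤ (3r)ʲ/j! ≤ 2^(−j).

Condition on a multiset of symbols with m ≥ ρ/2 and s ≤ 20r. The relative order of the c's and the free variables is then uniform. Reveal its first ⌊m/10⌋ groups of five entries. Whatever has been revealed before, the next entry is c with probability at least m/(2(m + s)) ≥ 1/100. So the probability that no group consists of five c's is at most (1 − 100^(−5))^⌊m/10⌋ = n^(−Ω(1)).

*ad (P2).* The expected number of violations is at most n·2√n/N² + n(2√n)³/N³ = Õ(n^(−1/2)).

For the remaining properties, condition on the positions of the at most ln² n terminals. Then η is a uniform string over k variables. Given its entries at up to four positions, i ≤ 2 specified variables avoid all other positions with probability at most

exp(−i(|η| − 4)/k) = Õ(n^(−i)).  (1)

*ad (P3).* Two disjoint equal substrings of length 3 exist with probability at most n²/k³. A tied repeated variable x yields a substring of length 2 that either has three disjoint occurrences, or has two while x occurs nowhere else. These cases have probability at most n³/k⁴ and, by (1), n²k^(−2)·Õ(1/n). All three bounds are Õ(1/n).

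*ad (P4).* By (1), two free variables are adjacent with probability Õ(1/n). Any other violation consists of positions p, p′ of free variables and distinct positions i, j holding the same variable, where |i − p| = 1 and |j − p′| ≤ √n. For p = p′ there are O(n^(3/2)) choices, each of probability k^(−1)·Õ(n^(−1)). For p ≠ p′ there are O(n^(5/2)) choices, each of probability k^(−1)·Õ(n^(−2)). The total is Õ(n^(−1/2)).

*ad (P5).* Fix I and let l := |I|. Under independent Poisson loads, the number of variables occurring once in I is binomial with mean μ = l·e^(−l/k). On [√n, 0.9n], this function is smallest at an endpoint. Since n/k ≤ 1.05 ln n + o(1), we obtain μ ≥ n^(0.05) > 40r. Hence I violates (P5) with probability at most e√n·exp(−n^(0.05)/8). There are only exp(O(log² n)) sets I. □

**Lemma 15** *Every α satisfying (P1)–(P5) is traceable.*

**PROOF.** For an endomorphism χ of η, let A(χ) be the set of positions of χ(η) = η covered by the images of free variables. Let U(χ) be its complement. Both are unions of at most 21r intervals. A variable occurring in U(χ) lies in the image of a repeated variable, so it occurs in U(χ) at least twice. By (P5),

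|U(χ)| < √n  or  |A(χ)| < 0.1|η|.  (2)

*Claim.* If |U(χ)| ≥ √n, then χ is the identity.

*Proof (Claim).* Put A_j := |A(χʲ)|. By (2), A₁ < 0.1|η|. The strings χʲ(y) with y free are disjoint substrings of η, so together they contain each free variable at most once. By (P3), |χ(x)| ≤ 2 for every repeated x. Hence

A_{j+1} ≤ A₁ + 2A_j.

Thus A_j < 0.1|η| implies A_{j+1} < 0.3|η|, and (2) improves this to A_{j+1} < 0.1|η|. In particular, an idempotent power ψ of χ satisfies |A(ψ)| < 0.1|η|.

By Lemma 2 and (P3), ψ(x) ∈ {ε, x} for every repeated x. If ψ(x) = x, then all occurrences of x lie in U(ψ). So no variable occurs in both A(ψ) and U(ψ). Every variable occurring exactly once in A(ψ) is therefore free, and (P1) and (P5) force |A(ψ)| < √n.

By Lemma 2, each nonempty image of a free variable contains that variable. Hence every position of A(ψ) is within distance √n of a free variable. If ψ were not the identity, some free y would satisfy |ψ(y)| ≥ 2. Then A(ψ) would contain a position adjacent to y, and with it all occurrences of the variable at that position. This contradicts (P4).

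Thus ψ is the identity. So χ erases no variable and is the identity as well. □ (Claim)

Now let γ := del_{a,b}(α), z ∈ var(α) and φ(γ) = γ[z → z c z′]. By (P1), γ has a substring ω with five c's and no free variable. Its image φ(ω) contains five c's, which stem from five positions of α holding c or z.

Among these positions there are two c's or four z's. By (P2) and (P1), at least 2√n − 2 − ln² n ≥ √n occurrences of variables lie strictly between the outermost two. Therefore both φ₁(tf(ω)) and φ₂(tf(ω)) have length at least √n.

As ω contains no free variable, |U(φ₁)| and |U(φ₂)| are at least √n. By the claim, φ₁ and φ₂ are the identity. By Lemma 7, c occurs in φ(z). Hence c traces every variable of γ. □

Lemmata 13–15 give a uniform failure probability O(n^(−κ)), for some κ > 0, whenever ρ ≥ r − 1. This proves (b), because k ≤ n/ln n implies ρ ≥ ln n − o(1).

For (a) we adapt Stam's method of sampling set partitions [16]. Choose k ≥ 0 with probability

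p_k := (k + q)ⁿ/(Z·k!),

where Z is the normalising constant, and then draw α as before. A renaming class with j variables has k!/(k − j)! representatives if k ≥ j, and none otherwise. Its probability is therefore ∑_{k≥j} 1/(Z·(k − j)!) = e/Z. So the class of α is uniformly distributed.

If k + q ≥ n/(r − 1/2), then k + 1 ≥ n/r = eʳ, and consequently

p_{k+1}/p_k ≤ e^(n/(k+q))/(k + 1) ≤ e^(−1/2).

Since n/(r − 1) − n/(r − 1/2) ≥ n/(2r²), it follows that

Pr(ρ < r − 1) = O(exp(−n/(4r²))).  (3)

This proves (a) and completes the proof of Theorem 11.

### 5.2 Some remarks on the scope of the result

If ρ ≥ r − 1, a given letter is missing from α with probability at most e^(−ρ) = O((log n)/n). By (3), only a fraction O((log n)/n) of the patterns in (a) omits any letter. The terminal-free and quasi-terminal-free patterns of [14] all lie in this fraction.

For three and four letters, "almost all" cannot be replaced by "all", by [14, Lemmata 34 and 35]. The third letter is essential for the criterion in Corollary 8: over two letters, the language of the rigid pattern x₁²x₂²x₃² has no telltale [13]. The exponent κ given by the proof of (P1) is very small, and we have not tried to optimise it.

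## 6 Conclusion

For every finite alphabet with at least three letters, we have extended the inferrability of the terminal-free E-pattern languages to a class that contains almost all E-pattern languages. Its members have computable telltales of polynomial size with respect to the full class, and one reliable strategy identifies them all. Languages without a telltale, such as those found in [14], are asymptotically rare.

Traceability is a sufficient condition, and we do not claim that it characterises the existence of telltales. Our arguments also do not determine the proportion of general patterns with a telltale over two letters.
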